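\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\bib{\vskip6pt\par\noindent\hangindent=0.5cm\hangafter=1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}[1]{\medskip\noindent{\em #1}:}

\begin{document}

\begin{center}
{\LARGE Bayesian projection approaches to variable selection}\\[3mm]
{\LARGE without posterior concentration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nott and Leng showed that the adaptive lasso projection of a $\sn$-consistent posterior draw selects the true generalized linear model when the number $p$ of covariates is fixed. We show that $p$ need not be fixed and that the posterior need not be accurate. For the same projection, with a fixed true model and a diffuse prior, coordinatewise accuracy $o(1/\sqrt{\log p})$ of the draw gives both consistent selection and the $\sn$ rate. If the projection is reweighted a logarithmic number of times, the posterior need not concentrate at all and $p$ may far exceed $n$. In linear and logistic regression under a restricted eigenvalue condition, and with normal, Bayesian lasso or Student priors, the reweighted projection recovers $s$ coefficients of the optimal order $\sqrt{\log p/n}$ and has the oracle error $\sqrt{s/n}$. Poisson regression and the horseshoe and spike-and-slab priors are covered with an explicit design factor in the threshold. We also find the limiting posterior distribution of the projection. The proofs rest on a bound for the score at a posterior draw which holds even when the draw is far from the truth.
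\end{abstract}

\noindent{\it Keywords}: adaptive lasso, Bayesian variable selection, generalized linear model, Kullback-Leibler projection, oracle property.

\section{Introduction}

One way to select variables in a Bayesian analysis is to fit a single model containing every covariate and to simplify it afterwards. Goutis and Robert (1998) and Dupuis and Robert (2003) simplify by Kullback-Leibler projection onto submodels. Nott and Leng (2009) replace the search over submodels by an adaptive lasso penalty applied to each posterior draw. Their Theorem 1 says that, in a generalized linear model, the projected draw is $\sn$-consistent and has the correct support with probability tending to one. The dimension $p$ is fixed, and the proof starts from a draw which is already $\sn$-consistent. This starting point is lost as $p$ grows. Under a standard normal prior with $p>n$, for example, the posterior equals the prior in at least $p-n$ directions.

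This paper removes the need for that starting point. The divergence being minimized depends on the draw only through the score evaluated at the draw. We show that this score is small for a wide class of priors, however inaccurate the draw may be. Theorem 1 uses this fact to extend the result of Nott and Leng, for their own projection, to growing $p$, growing true models, shrinking signals and slowly concentrating posteriors. Some accuracy is still required, since the draw also supplies the penalty weights, and we give an example where their projection fails for every value of the tuning parameter. Theorem 2 takes the weights from the previous projection instead, and assumes no posterior concentration.

The closest earlier results are those of Pal and Ghosal (2024, 2025), who project a conjugate normal posterior in the high-dimensional linear model. The first paper uses a lasso map and proves selection consistency under the irrepresentable condition. The second treats group lasso, group SCAD and adaptive group lasso maps. Our results need neither a linear model nor conjugacy, and no irrepresentable condition. Other ways of sparsifying a posterior are studied by Bondell and Reich (2012), Hahn and Carvalho (2015) and Piironen {\it et al.} (2020). For high-dimensional generalized linear models, the strongest Bayesian selection theorems known to us use a prior on the model space which penalizes size heavily. With $s$ active covariates, Lee {\it et al.} (2025) require $s^3\log p=o(n)$. In fixed design logistic regression Li and Lu (2026) reach signals of order $\sqrt{\log p/n}$ when $s^2\log p=o(n)$ and $s^3=o(n\log p)$, under moment conditions on the design. Theorem 2 reaches the same signals with priors that have no sparsity, and under their third moment condition it needs no cubic restriction on $s$. The remaining assumptions are compared in Section 4.

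Several of our tools come from elsewhere. The score of a density with a smooth logarithm is known to be sub-Gaussian; see Altschuler and Chewi (2024), who relate this to shifts of the density. We adapt the shift argument to the likelihood part of a posterior, allowing priors with atoms or poles and likelihoods of unbounded curvature. The reweighting scheme, and the idea of showing that each stage removes a fixed fraction of the selection errors, are due to Zhang (2013) for least squares; Fan {\it et al.} (2018) give a localized version for general losses. The proof of Theorem 1 uses the witness construction of Wainwright (2009b), and our control of third derivatives follows Bach (2010).

Section 2 defines the two projections. Section 3 treats the original one and Section 4 the reweighted one. Section 5 gives the limiting distribution, Section 6 checks the conditions in examples, and Section 7 records what remains open. Proofs are in the Appendix.

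\section{Projection approaches to model selection}

\subsection{Method of Nott and Leng}

Let $y_1,\dots,y_n$ be independent, with densities $\exp\{y_ix_i^T\beta-b(x_i^T\beta)\}$ relative to a fixed measure. Thus the link is natural, and a known scale parameter has been absorbed into $y_i$ and $b$. The $n\times p$ design matrix $X$ has rows $x_i^T$. Write $\ell(\beta)$ for the log-likelihood, $\mu(\beta)$ for the vector of means $b'(x_i^T\beta)$, and
$$g(\beta)=\nabla\ell(\beta)=X^T\{y-\mu(\beta)\}$$
for the score. The Kullback-Leibler divergence from $\beta$ to $\alpha$ is
$$\KL(\beta,\alpha)=\sum_{i=1}^n\{b(x_i^T\alpha)-b(x_i^T\beta)-b'(x_i^T\beta)\,x_i^T(\alpha-\beta)\}.$$
From now on $\beta$ is a draw from the posterior under a proper prior $\Pi$. The projection $\beta'$ of Nott and Leng minimizes over $\alpha$ the adaptive lasso criterion (Zou, 2006)
\begin{equation}
\KL(\beta,\alpha)+\gamma\sum_{j=1}^p|\alpha_j|/|\beta_j|, \label{nl}
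\end{equation}
where $\alpha_j$ is held at zero if $\beta_j=0$. Their theorem takes $\gamma\to\infty$ and $\gamma/\sn\to0$.

\subsection{Reweighting the projection}

Fix $\lambda,\tau>0$ and put $J_0=\emptyset$. For $t=0,1,\dots$ let $\beta^{(t+1)}$ be any minimizer of
\begin{equation}
n^{-1}\KL(\beta,\alpha)+\lambda\sum_{j\notin J_t}|\alpha_j|, \label{rw}
\end{equation}
and put $J_{t+1}=\{j:|\beta^{(t+1)}_j|>\tau\}$. Stop when $J_{t+1}=J_t$, or at $t=p$ at the latest, and call the last iterate $\beta''$. A minimizer exists because (\ref{rw}) is a continuous coercive function of $(X\alpha,\alpha_{J_t^c})$. Like (\ref{nl}), each step is a weighted lasso fit with $\mu(\beta)$ in place of the responses.

\section{Consistent model selection}

Let the true parameter $\beta^0$ have support $A$ of size $s$, where $1\le s<p$, and put $\bmin=\min_{j\in A}|\beta_j^0|$. The design, the prior, $\beta^0$ and the tuning parameters may all change with $n$. Probabilities refer to the joint law of $y$, generated under $\beta^0$, and the draw $\beta$. An event has probability tending to one under this law exactly when its posterior probability tends to one in probability.

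We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. Choose $L=L_n\to\infty$ with $\log p\le L\le n$, and put
$$h=\sqrt{L/n},\qquad K=\max\{1,\max_{i,j}|x_{ij}|\},\qquad H(\alpha)=\frac1n\sum_{i=1}^nb''(x_i^T\alpha)x_ix_i^T,\qquad H=H(\beta^0).$$
The following conditions involve constants $\kappa\ge0$ and $m,M>0$.
\begin{itemize}
\item[1.] The function $b$ is finite on $\mathbb R$, with $b''>0$ and $|b'''|\le\kappa b''$.
\item[2.] $H_{jj}\le M$ for all $j$, and $u^THu\ge m\|u\|^2$ whenever $\|u\|_1\le4\sqrt s\|u\|$.
\item[3.] One of the following holds.

(a) $b''\le M$, and $\|Xu\|^2\le Mn\,u^THu$ for every $u$ with at most one nonzero entry outside $A$.

(b) $K\le M$, $\|X\beta^0\|_\infty\le M$, and $\Pi$ is a mixture of centred, possibly singular, normal distributions.
\item[4.] $\kappa Ksh\to0$.
\end{itemize}
In the linear model $\kappa=0$ and only Condition 2 is a restriction. For logistic and Poisson regression $\kappa=1$. Condition 3(a) holds in logistic regression if, for instance, the true linear predictors are bounded. Condition 3(b) is meant for Poisson regression.

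The prior is required to be of one of three types.
\begin{itemize}
\item[P1.] $\Pi$ has a positive density $\pi$, and $|\log\pi(\alpha+u)-\log\pi(\alpha)|\le M\sn\|u\|$ for all $\alpha$ and all $u$ with at most $s+1$ nonzero entries.
\item[P2.] $\Pi$ is a mixture of distributions $N(0,V)$ in which all eigenvalues of $V$ are at least $1/M$. In this case we also assume $\|X\beta^0\|^2\le Mn$.
\item[P3.] For each $j$, each sign and every measurable $f\ge0$,
$$\int\!\!\int_1^2f(\alpha\pm the_j)\,dt\,\Pi(d\alpha)\le e^{ML}\int f\,d\Pi .$$
\end{itemize}
We call priors of types P1 and P2 {\it diffuse}. They include normal, Laplace and Student priors. Type P3 includes horseshoe and spike-and-slab priors; see Section 6.1.

Two summaries of the design enter the results. Padding vectors on $A$ with zeros, define
$$v_j=H_{AA}^{-1}e_j\quad(j\in A),\qquad v_k=e_k-H_{AA}^{-1}H_{Ak}\quad(k\notin A),\qquad \omega=\max_j\|v_j\|_1 .$$
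Condition 2 gives
\begin{equation}
m\|v_j\|^2\le v_j^THv_j\le\max(M,1/m), \label{v}
\end{equation}
so $1\le\omega=O(\sqrt s)$. Let $\rho$ be the least number such that
$$\frac1n\sum_{i=1}^nb''(x_i^T\beta^0)\,|x_i^Tv_j|\,(x_i^Tu)^2\le\rho\,u^THu$$
for all $j$ and all $u$ supported on $A$. Clearly $\rho\le K\omega$. The noise level for selection is
$$r_n=\begin{cases}h&\text{if 3(a) holds, the prior is diffuse and }\kappa\rho s=o(\sqrt{nL}),\\ \omega h&\text{otherwise.}\end{cases}$$
The rate for estimation is $a_n=\sqrt{s/n}$ for a diffuse prior and $a_n=\sqrt{sL/n}$ otherwise. The letter $C$ denotes constants depending only on $b,\kappa,m,M$, and in the theorems it is sufficiently large.

\stmt{Theorem 1} {\it Assume Conditions 1--4 and one of P1--P3. Suppose that $\Pr(\|\beta-\beta^0\|_\infty\le\epsilon_n)\to1$ for positive numbers $\epsilon_n$ with $\omega\epsilon_n=o(\bmin)$, and that $\bmin\ge Cr_n$. If
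$$\gamma\ge Cn\epsilon_nr_n,\qquad \omega\gamma=o(n\bmin^2),\qquad \kappa Ks\gamma=o(n\bmin),$$
then with probability tending to one the minimizer $\beta'$ of (\ref{nl}) is unique and has support $A$. Moreover}
$$\|\beta'-\beta^0\|=O_p\Big(a_n+\frac{\sqrt s\,\gamma}{n\bmin}\Big).$$

Suppose that $s$ and the nonzero coefficients are fixed, so that $\omega$ is bounded. If $p$ is also fixed and the posterior is $\sn$-consistent, then $L$ and $\sn\epsilon_n$ may grow arbitrarily slowly, and we recover the range of $\gamma$ given by Nott and Leng. For general $p$, taking $\epsilon_n=o(L^{-1/2})$ gives the following.

\stmt{Corollary 1} {\it Assume Conditions 1--4 with $L=o(n)$ and a diffuse prior. Let $s$ and the nonzero coefficients be fixed. If $\|\beta-\beta^0\|_\infty=o_p(L^{-1/2})$, then $\beta'$ with $\gamma=\sn$ has support $A$ with probability tending to one, and $\|\beta'-\beta^0\|=O_p(n^{-1/2})$.}

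\medskip
The projection therefore turns a logarithmic rate into the parametric rate. Section 6.2 applies the corollary to logistic regression with $p\log p=o(n)$.

\section{``Large $p$, small $n$'' problems and reweighting}

The hypothesis on the draw in Theorem 1 cannot simply be deleted. The next example uses the equicorrelated design from Section 7.3 of Nott and Leng (2009). Its probability statement includes the randomness of the design.

\stmt{Proposition 1} {\it Consider the linear model with unit error variance, $p=n^3$, $\beta^0=e_1$ and prior $N(0,I)$. Let the rows of $X$ be independent centred normal vectors with unit variances and all correlations $1/2$. With probability tending to one there is no $\gamma>0$ for which a minimizer of (\ref{nl}) has the correct support.}

\medskip
The failure is caused by the weights alone, as our main result shows.

\stmt{Theorem 2} {\it Assume Conditions 1--4 and one of P1--P3. Suppose that
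$$\lambda\ge Cr_n,\qquad \kappa Ks\lambda\to0,\qquad 8\lambda/m\le\tau\le\bmin/3.$$
With probability tending to one, whichever minimizers are chosen, the iteration (\ref{rw}) stops after at most $2+\log_4s$ steps, $\beta''$ has support $A$, and $\beta''$ is the unpenalized Kullback-Leibler projection of $\beta$ onto the true model. Moreover $\|\beta''-\beta^0\|=O_p(a_n)$.}

\medskip
To make this concrete, consider the third moment condition
\begin{equation}
\frac1n\sum_{i=1}^nb''(x_i^T\beta^0)|x_i^Tu|^3\le M(u^THu)^{3/2} \label{third}
\end{equation}
for all $u$ with at most one nonzero entry outside $A$. By H\"older's inequality and (\ref{v}) it implies $\rho=O(1)$. Without it we still have $\rho=O(K\sqrt s)$. Taking $L=\log p$, $\lambda=Ch$ and $\tau=8\lambda/m$ gives the following.

\stmt{Corollary 2} {\it Let $p\to\infty$ with $\log p\le n$, and assume Condition 2 and a diffuse prior. Suppose that the model is either

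(i) linear, or

(ii) logistic, with bounded covariates, Condition 3(a), $s^2\log p=o(n)$, and at least one of (\ref{third}) and $s^3=o(n\log p)$.

\noindent If $\bmin\ge C\sqrt{\log p/n}$, then $\beta''$ has support $A$ with probability tending to one, and $\|\beta''-\beta^0\|=O_p(\sqrt{s/n})$.}

\medskip
The order $\sqrt{\log p/n}$ cannot be improved by any method, even in the linear model (Wainwright, 2009a), and $\sqrt{s/n}$ is the rate available when $A$ is known. Condition (\ref{third}) is implied by the first of the two spread conditions in equation (7) of Li and Lu (2026). The other assumptions are not nested. They bound sparse eigenvalues from above and below and restrict the size of the coefficients through the slab. We use Conditions 2 and 3(a), with no upper bound on sparse eigenvalues.

\section{Limiting distribution of the projection}

Let $\hat\beta$ be the maximum likelihood estimator in the true model.

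\stmt{Theorem 3} {\it Let $s$ be fixed. Let $\tilde\beta$ be $\beta'$ under the hypotheses of Theorem 1 with $\gamma=o(\sn\bmin)$, or $\beta''$ under those of Theorem 2. Assume 3(a), and assume P1 with $M\sn$ replaced by a sequence which is $o(\sn)$. Suppose that $H_{AA}\to H_*$ and that $H(\beta)_{AA}\to G$ in probability, where $G$ is nonrandom. Then the posterior distribution of $\sn(\tilde\beta_A-\hat\beta_A)$ converges weakly, in probability, to $N(0,H_*^{-1}GH_*^{-1})$.}

\medskip
In the linear model $G=H_*$ automatically. So the reweighted projection of the Bayesian lasso posterior has the same limit as the posterior of someone who knows the true model, even when $p$ is much larger than $n$. In logistic regression $b''$ is Lipschitz. By the Cauchy-Schwarz inequality, $G=H_*$ there whenever $\|X(\beta-\beta^0)\|^2=o_p(n)$ and the active covariates have bounded empirical fourth moments.

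\section{Examples}

\subsection{Priors}

Each of P1--P3 is preserved by mixing over hyperparameters, provided $M$ is common to the components. A normal prior $N(0,\sigma^2I)$ with $\sigma$ bounded below has the form required in P2. If the coordinates are independent and their log densities have Lipschitz constant $c_n$, then P1 holds when $c_n^2(s+1)=O(n)$. Since Condition 2 forces $s\le n$, this covers fixed Student priors and the Bayesian lasso of Park and Casella (2008) with a fixed rate.

For P3 take $L\ge\log(np)$, and note that $n^{-1/2}\le h\le1$. Let the coordinates be independent with law $\nu$, whose absolutely continuous part has density $\nu_0$. By Fubini's theorem it is enough that
\begin{equation}
h^{-1}\nu([t-2h,t+2h])\le e^{ML}\nu_0(t)\quad\text{for almost every }t. \label{one}
\end{equation}

Let $\nu$ put mass $1-q$ at zero and mass $q\ge(np)^{-c}$ on a fixed Laplace or Student density. The left side of (\ref{one}) is at most $\sn\,I(|t|\le2)$ plus a constant multiple of $\nu_0(t)$. This is $O(\sn/q)\nu_0(t)$, so (\ref{one}) holds.

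The horseshoe density with global scale $\sigma$ is within constant factors of $\sigma^{-1}\log(1+\sigma^2/t^2)$ (Carvalho {\it et al.}, 2010, Theorem 1). For $|t|\ge4h$ the left side of (\ref{one}) is at most a constant multiple of $\nu_0(t)$, because $\log(1+4x)\le4\log(1+x)$. For $|t|<4h$ it is at most $\sn$, while $\nu_0(t)$ is at least a constant multiple of $\sigma^{-1}\log(1+\sigma^2/16)$. Hence (\ref{one}) holds for $(np)^{-c}\le\sigma\le(np)^c$.

All these priors are mixtures of centred normal distributions, so they may also be used with 3(b).

\subsection{Logistic regression with $p\log p=o(n)$}

The following bound is of a standard kind, and is included to make the example complete.

\stmt{Proposition 2} {\it Let the coordinates be independent under the prior, with a fixed centred normal, Laplace or Student density. Suppose that $p=o(n)$, $\|\beta^0\|\le M$, $H_{jj}\le M$ for all $j$, and
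\begin{equation}
mn\|u\|^2\le\KL(\beta^0,\beta^0+u)\le Mn\|u\|^2\quad\text{for }\|u\|\le1. \label{two}
\end{equation}
Then $\|\beta-\beta^0\|=O_p(\sqrt{p/n})$.}

\medskip
Take logistic regression with independent standard normal covariates, a fixed true model and $p\log p=o(n)$. With probability tending to one, the operator norm of $X$ is $O(\sn)$ and $K=O(\sqrt{\log n})$. The sets $\{x:|x^T\beta^0|\le c,\ 1/2\le|x^Tu|\le2\}$, indexed by unit vectors $u$, have Vapnik-Chervonenkis dimension $O(p)$, and for large $c$ their probabilities are bounded below. So with probability tending to one each contains a fixed positive fraction of the $x_i$. These facts give (\ref{two}) and Conditions 2--4. Corollary 1 then applies, with $L/\log p\to\infty$ slowly enough. Thus the unmodified projection is selection consistent and $\sn$-consistent throughout this range of $p$.

\subsection{Equicorrelated design}

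For independent $N(0,\Sigma)$ rows with unit variances, Raskutti {\it et al.} (2010, Theorem 1) show that with probability tending to one
$$\|Xu\|/\sn\ge\|\Sigma^{1/2}u\|/4-9\sqrt{\log p/n}\,\|u\|_1\quad\text{for all }u.$$
In Proposition 1 the eigenvalues of $\Sigma$ are at least $1/2$, and all squared column norms are at most $2n$ with probability tending to one. Hence Condition 2 and P2 hold, and $\beta''$ is consistent in the example where $\beta'$ fails.

\section{Conclusion}

Consistent selection by projection does not require an accurate posterior. It requires a small score at the draw, which follows from mild conditions on the prior, and suitable weights, which the projection can generate itself. We have kept the natural link and known scale of Nott and Leng's theorem. Condition 1 is global, whereas their smoothness condition is local, so families with a restricted natural parameter such as the gamma are not covered. For Poisson regression, and for priors satisfying only P3, our threshold has the optimal order when $\omega$ is bounded. We do not know whether the factor $\omega$ can be removed in those cases.

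\section*{Appendix}

We abbreviate ``with probability tending to one'' to w.h.p. Condition 1 gives $b''(t+x)\le e^{\kappa|x|}b''(t)$. We shall often use the identity
\begin{equation}
\ell(\alpha+u)-\ell(\alpha)=u^Tg(\alpha)-\KL(\alpha,\alpha+u). \label{id}
\end{equation}

When $\Pi$ is a mixture of centred normal distributions, write $\beta=V^{1/2}z$, where under the prior $z\sim N(0,I)$ is independent of $V$. Let $P$ be the orthogonal projector onto the row space of $XV^{1/2}$. Then $X\beta=XV^{1/2}Pz$. Consequently, given $(y,V)$, the vector $(I-P)z$ is centred normal and independent of $Pz$.

\stmt{Lemma 1} {\it Assume Condition 1, and either 3(b), or 3(a) together with P2. Then w.h.p.\ $\|Pz\|^2\le Cn$ and $\sum_ib''(x_i^T\beta)\le Cn$.}

\pf{Proof} Put $d_i(t)=b(t)-y_it+\sup_x\{y_ix-b(x)\}$ and $D(\alpha)=\sum_id_i(x_i^T\alpha)$. These functions are convex and nonnegative, and $D+\ell$ does not depend on $\alpha$.

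The variable $d_i(x_i^T\beta^0)$ is the Cram\'er transform of the law of $y_i$, evaluated at $y_i$. Chernoff's bound on each side of the mean gives $\Pr\{d_i(x_i^T\beta^0)>x\}\le2e^{-x}$. Hence $D(\beta^0)\le3n$ w.h.p.\ by Chebyshev's inequality. By (\ref{id}),
$$D(0)=D(\beta^0)+\KL(\beta^0,0)+g(\beta^0)^T\beta^0.$$
Under either hypothesis $\|X\beta^0\|^2\le Cn$, and $b''\le C$ between $0$ and each $x_i^T\beta^0$. So the second term is at most $Cn$, and the third has mean zero and variance at most $Cn$. Thus $D(0)\le Cn$ w.h.p.

Given $(y,V)$, the vector $w=Pz$ has density proportional to $e^{-U(w)}$ on a space of dimension at most $n$, where $U(w)=D(V^{1/2}w)+\|w\|^2/2$. A dilation, as is usual for log-concave densities, gives
$$E[e^{U(w)-U(w/2)}\mid y,V]\le2^n.$$
By convexity of $D$, the exponent is at least $\{D(\beta)-D(0)\}/2+3\|w\|^2/8$. By Markov's inequality it exceeds $n$ with probability at most $(2/e)^n$. Therefore $D(\beta)\le Cn$ and $\|w\|^2\le Cn$ w.h.p.

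Finally, for $t>2$, convexity and nonnegativity of $d_i$ give
$$e^{-2\kappa}b''(t)\le d_i(t)-2d_i(t-1)+d_i(t-2)\le2d_i(t)+d_i(0).$$
The case $t<-2$ is symmetric, and $b''$ is bounded on $[-2,2]$. Summing, we obtain $\sum_ib''(x_i^T\beta)\le C\{n+D(\beta)+D(0)\}$. \hfill$\Box$

\medskip
The next lemma is the main step. Define
$$\xi=n^{-1}X^T\{\mu(\beta)-\mu(\beta^0)\}=n^{-1}\{g(\beta^0)-g(\beta)\}.$$

\stmt{Lemma 2} {\it Assume Conditions 1--4 and one of P1--P3. There is a constant $C_0$, depending only on $b,\kappa,m,M$, such that w.h.p.
$$\|\xi\|_\infty\le C_0h,\qquad\max_j|v_j^T\xi|\le C_0r_n.$$
Also $\|\xi_A\|=O_p(a_n)$ and $\kappa\rho\|\xi_A\|^2=o_p(r_n)$.}

\pf{Proof} Let $\mathcal U$ consist of $e_1,\dots,e_p$, together with $v_1,\dots,v_p$ if 3(a) holds and the prior is diffuse. By Condition 2 and (\ref{v}), $\|u\|\le C$ and $u^THu\le C$ on $\mathcal U$. Let $\mathcal E$ be the event in Lemma 1 when that lemma applies, and the whole sample space otherwise. Under P2 we use the mixture representation given in P2. On $\mathcal E$,
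\begin{equation}
\KL(\alpha,\alpha+tu)\le Cnt^2\qquad(\alpha\in\{\beta^0,\beta\},\ u\in\mathcal U,\ |t|\le2). \label{curv}
\end{equation}
Indeed, under 3(a) the left side is at most $Mt^2\|Xu\|^2/2$. Otherwise 3(b) holds, $u$ is a coordinate vector, and the left side is at most $t^2M^2e^{2\kappa M}\sum_ib''(x_i^T\alpha)/2$. For $\alpha=\beta^0$ the bound is deterministic, so
\begin{equation}
Ee^{tu^Tg(\beta^0)}=e^{\KL(\beta^0,\beta^0+tu)}\le e^{Cnt^2}. \label{mgf0}
\end{equation}

For the score at the draw, (\ref{id}) and Bayes' formula give
\begin{equation}
E\big[e^{tu^Tg(\beta)-\KL(\beta,\beta+tu)}\mid y\big]=\frac{\int e^{\ell(\alpha+tu)}\,\Pi(d\alpha)}{\int e^{\ell(\alpha)}\,\Pi(d\alpha)}. \label{shift}
\end{equation}
Under P1 a translation of the variable bounds this ratio by $e^{C\sn|t|}$.

Under P2 put $a=tV^{-1/2}u$, so that $\|a\|\le C|t|$. Translating the posterior density given $V$ yields
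$$E\big[e^{tu^Tg(\beta)-\KL(\beta,\beta+tu)-a^Tz-\|a\|^2/2}\mid y,V\big]=1.$$
The factor $e^{-a^T(I-P)z}$ is conditionally independent of the others and has mean at least one, so removing it does not increase the expectation. On $\mathcal E$ we have $|a^TPz|\le C\sn|t|$. Using (\ref{curv}), we conclude for both kinds of diffuse prior that
\begin{equation}
E\big[e^{tu^Tg(\beta)};\mathcal E\big]\le e^{C(nt^2+\sn|t|)}\qquad(u\in\mathcal U,\ |t|\le2). \label{mgf}
\end{equation}

Under P3, apply the defining inequality to $f=e^\ell$. Then (\ref{shift}) and (\ref{curv}) give
\begin{equation}
E\Big[\int_1^2e^{\pm thg_j(\beta)}dt;\ \mathcal E\Big]\le e^{CL}. \label{mgf3}
\end{equation}
The integral is at least $e^{hx}$ when $\pm g_j(\beta)\ge x\ge0$.

Now use (\ref{mgf}) with $t=\pm h$, or (\ref{mgf3}). In every case
$$\Pr\{|u^Tg(\beta)|\ge x,\ \mathcal E\}\le2e^{CL-hx}\qquad(u\in\mathcal U,\ x\ge0).$$
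By (\ref{mgf0}) the same bound holds for $g(\beta^0)$. Take $x=(C+2)nh$. The sum of these probabilities over $\mathcal U$ and the two scores is at most $8pe^{-2L}\to0$. Hence $\max_{u\in\mathcal U}|u^T\xi|\le C_0h$ w.h.p. This proves the first two claims, since always $|v_j^T\xi|\le\omega\|\xi\|_\infty$. It also gives $\|\xi_A\|\le C_0\sqrt s\,h$ w.h.p.

For a diffuse prior, (\ref{mgf0}) and (\ref{mgf}) with $t=\pm n^{-1/2}$ give $E[\xi_j^2;\mathcal E]\le C/n$. Therefore $\|\xi_A\|=O_p(\sqrt{s/n})$. In the first case of the definition of $r_n$ it follows that $\kappa\rho\|\xi_A\|^2=O_p(\kappa\rho s/n)=o_p(h)$. In the second case, w.h.p.\ $\kappa\rho\|\xi_A\|^2\le C\kappa K\omega sh^2=o(\omega h)$ by Condition 4. \hfill$\Box$

\medskip
For $\zeta\in\mathbb R^p$ put $F_\zeta(\alpha)=n^{-1}\KL(\beta^0,\alpha)-\zeta^T(\alpha-\beta^0)$. As a function of $\alpha$, $n^{-1}\KL(\beta,\alpha)$ equals $F_\xi(\alpha)$ plus a constant. If $\kappa\|X(\alpha-\beta^0)\|_\infty\le1/4$ and $\kappa\|Xu\|_\infty\le1/4$, then Condition 1 gives
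\begin{equation}
F_\zeta(\alpha+u)-F_\zeta(\alpha)-u^T\nabla F_\zeta(\alpha)=n^{-1}\KL(\alpha,\alpha+u)\ge u^THu/4. \label{sc}
\end{equation}
The equality here holds without any restriction.

\stmt{Lemma 3} {\it Assume Conditions 1 and 2, and let $\kappa K\sqrt s\|\zeta_A\|\le m/20$. Then $F_\zeta$ has a unique minimizer $\alpha$ among vectors supported on $A$, and $\|\alpha-\beta^0\|\le4\|\zeta_A\|/m$. With $R=16\kappa\rho\|\zeta_A\|^2/m$,}
$$|\alpha_j-\beta_j^0-v_j^T\zeta|\le R\quad(j\in A),\qquad|\nabla_kF_\zeta(\alpha)+v_k^T\zeta|\le R\quad(k\notin A).$$

\pf{Proof} The restricted function is strictly convex, since $X_A$ has full column rank. If $\zeta_A=0$ then $\alpha=\beta^0$ and the claims are immediate. Otherwise let $u$ be supported on $A$ with $\|u\|\le5\|\zeta_A\|/m$. Then $\kappa\|Xu\|_\infty\le1/4$, so by (\ref{sc})
$$F_\zeta(\beta^0+u)\ge u^THu/4-\|\zeta_A\|\|u\|.$$
This is positive on the boundary of the ball, while $F_\zeta(\beta^0)=0$. So the minimizer $\alpha=\beta^0+u$ lies inside, and $m\|u\|^2\le u^THu\le4\|\zeta_A\|\|u\|$. This gives the bound on $\|u\|$, and also $u^THu\le16\|\zeta_A\|^2/m$.

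Taylor's theorem gives
$$\nabla F_\zeta(\alpha)=Hu-\zeta+n^{-1}X^Tq,\qquad|q_i|\le\kappa b''(x_i^T\beta^0)(x_i^Tu)^2.$$
Multiply by $v_j^T$. The last term is at most $\kappa\rho\,u^THu\le R$ in absolute value. The gradient vanishes on $A$. So for $j\in A$ we have $v_j^T\nabla F_\zeta(\alpha)=0$ and $v_j^THu=u_j$. For $k\notin A$ we have $v_k^T\nabla F_\zeta(\alpha)=\nabla_kF_\zeta(\alpha)$ and $v_k^THu=0$. \hfill$\Box$

\pf{Proof of Theorem 1} W.h.p.\ $|\beta_j|\ge\bmin/2$ on $A$ and $|\beta_k|\le\epsilon_n$ off $A$. Put $\delta_j=\gamma\,\sgn(\beta_j^0)/(n|\beta_j|)$ on $A$ and $\delta_k=0$ off $A$. Then $\|\delta\|_\infty\le\Delta$, where $\Delta=2\gamma/(n\bmin)$.

Let $\zeta=\xi-\delta$. By Lemma 2, w.h.p.\ $\kappa K\sqrt s\|\zeta_A\|\le\kappa Ks(C_0h+\Delta)\to0$. So Lemma 3 applies; let $\alpha$ be its minimizer. Its remainder satisfies
$$R\le C\kappa\rho\|\xi_A\|^2+C\kappa K\omega s\Delta^2=o_p(r_n)+o(\omega\Delta).$$
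Also $|v_j^T\zeta|\le C_0r_n+\omega\Delta$. Therefore, w.h.p.,
$$\max\Big\{\max_{j\in A}|\alpha_j-\beta_j^0|,\ \max_{k\notin A}|\nabla_kF_\zeta(\alpha)|\Big\}\le2C_0r_n+2\omega\Delta<\min\Big\{\bmin,\frac{\gamma}{n\epsilon_n}\Big\}.$$
For the last inequality take $C\ge4C_0$ in the theorem, and note that the hypotheses give $\omega\Delta=o(\bmin)$ and $\omega\Delta=o(\gamma/(n\epsilon_n))$.

Thus $\alpha$ has the signs of $\beta^0$. Since $\nabla F_\xi=\nabla F_\zeta-\delta$, we obtain
$$\nabla_jF_\xi(\alpha)=-\frac{\gamma\,\sgn(\alpha_j)}{n|\beta_j|}\quad(j\in A),\qquad|\nabla_kF_\xi(\alpha)|<\frac{\gamma}{n|\beta_k|}\quad(k\notin A).$$
These are the Karush-Kuhn-Tucker conditions for (\ref{nl}), so $\alpha$ is a minimizer. The divergence is strictly convex in $X\alpha$, so all minimizers have the same linear predictor and the same gradient. The strict inequalities force them to vanish off $A$, and the full rank of $X_A$ gives uniqueness. Finally $\|\alpha-\beta^0\|\le4(\|\xi_A\|+\sqrt s\Delta)/m$, which is the stated rate. \hfill$\Box$

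\pf{Proof of Proposition 1} Write the columns of $X$ as $X_k=(f_0+f_k)/\sqrt2$ and write $y=X_1+\varepsilon$. Here $f_0,\dots,f_p,\varepsilon$ are independent $N(0,I_n)$. Take further independent vectors $\varepsilon'\sim N(0,I_n)$ and $z\sim N(0,I_p)$. As in Bhattacharya {\it et al.} (2016), a posterior draw is
$$\beta=z+X^Td,\qquad d=(XX^T+I)^{-1}(y+\varepsilon'-Xz),$$
and then $X\beta=y+\varepsilon'-d$.

The row covariance has eigenvalues at least $1/2$ and $p/n\to\infty$, so w.h.p.\ the eigenvalues of $XX^T$ are at least $p/4$. For such $X$, the conditional mean of $\|(XX^T+I)^{-1}Xz\|^2$ is at most $4n/p$. Hence $\|d\|=O_p(1/n)$. As $\max_k\|X_k\|=O_p(\sn)$, it follows that $\|\beta-z\|_\infty=o_p(1)$.

Let $Q$ project onto the orthogonal complement of $X_1$, and put $w=Q(\varepsilon+\varepsilon')$. Then $\|w\|^2/n\to2$ in probability, and $X_k^TQX\beta=X_k^Tw+o_p(1)$ uniformly in $k$. Given $f_0,f_1,\varepsilon,\varepsilon',z_1$, the pairs $(f_k^Tw/\|w\|,z_k)$ for $k\ge2$ are independent standard bivariate normal. Both $f_0^Tw/\|w\|$ and $z_1$ are $O_p(1)$. So w.h.p.\ some $k\ge2$ has $X_k^Tw\ge\|w\|$ and $|z_k|\ge3|z_1|+1$, and therefore
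$$X_k^TQX\beta>0,\qquad|\beta_k|>3|\beta_1|.$$
Also, w.h.p., $X_1^TX\beta>0$, and $c_k=X_k^TX_1/\|X_1\|^2\ge1/3$ for every $k$. None of these events involves $\gamma$.

On their intersection, suppose that $ae_1$ minimizes (\ref{nl}) with $a\ne0$. Optimality in the first coordinate gives $X_1^T(X\beta-aX_1)=\gamma\,\sgn(a)/|\beta_1|$, which forces $a>0$. For the $k$ found above,
$$X_k^T(X\beta-aX_1)=c_k\gamma/|\beta_1|+X_k^TQX\beta>\gamma/|\beta_k|.$$
This contradicts optimality in coordinate $k$. \hfill$\Box$

\pf{Proof of Theorem 2} Apply Lemma 3 with $\zeta=\xi$, as Lemma 2 and Condition 4 permit w.h.p. The minimizer $\bar\beta$ is the projection of $\beta$ onto the true model, and $\|\bar\beta-\beta^0\|=O_p(a_n)$. Choose $C$ so that $2C_0r_n\le\min(\lambda/2,\tau)$. The two lemmas then show that w.h.p.
$$\nabla_AF_\xi(\bar\beta)=0,\qquad\|\nabla F_\xi(\bar\beta)\|_\infty\le\lambda/2,\qquad\min_{j\in A}|\bar\beta_j|\ge2\tau,\qquad\kappa\|X(\bar\beta-\beta^0)\|_\infty\le1/4.$$
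We work on this event, with $n$ so large that $20\kappa Ks\lambda/m\le1/4$.

Let $N_t$ be the size of the symmetric difference of $J_t$ and $A$, so that $N_0=s$. Suppose that $N_t\le s$. Put $u=\beta^{(t+1)}-\bar\beta$ and $B=(A\cup J_t)^c$. Let $w=\theta u$ with $0<\theta\le1$. By convexity the criterion (\ref{rw}) is no larger at $\bar\beta+w$ than at $\bar\beta$. Hence
\begin{align}
0\le n^{-1}\KL(\bar\beta,\bar\beta+w)&\le\tfrac12\lambda\|w_{A^c}\|_1+\lambda\|w_{A\setminus J_t}\|_1-\lambda\|w_B\|_1\nonumber\\
&\le\lambda\sqrt{N_t}\|w\|-\tfrac12\lambda\|w_B\|_1. \label{basic}
\end{align}
Thus $\|w_B\|_1\le2\sqrt s\|w\|$. Since $|A\cup J_t|\le2s$, we get $\|w\|_1\le4\sqrt s\|w\|$.

We claim that
\begin{equation}
\|u\|\le4\lambda\sqrt{N_t}/m. \label{step}
\end{equation}
If not, choose $\theta$ so that $4\lambda\sqrt{N_t}/m<\|w\|\le5\lambda\sqrt s/m$. Then $\kappa\|Xw\|_\infty\le20\kappa Ks\lambda/m\le1/4$. Now (\ref{sc}), Condition 2 and (\ref{basic}) give $m\|w\|^2/4\le\lambda\sqrt{N_t}\|w\|$, a contradiction.

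Every $j$ in the symmetric difference of $J_{t+1}$ and $A$ has $|u_j|\ge\tau$. By (\ref{step}),
$$N_{t+1}\le\|u\|^2/\tau^2\le N_t/4.$$
By induction this holds at every step. It shows that $J_{t+1}=J_t$ if and only if $N_t=0$, and that $N_t=0$ once $4^t>s$. When $N_t=0$, (\ref{step}) gives $\beta^{(t+1)}=\bar\beta$. So the iteration stops within $2+\log_4s$ steps and returns $\bar\beta$. \hfill$\Box$

\pf{Proof of Theorem 3} By the preceding proofs, w.h.p.\ $\tilde\beta$ is the minimizer in Lemma 3 for $\zeta=\xi$ or for $\zeta=\xi-\delta$, where now $\|\delta\|=o_p(n^{-1/2})$. The minimizer for $\zeta=g(\beta^0)/n$ is $\hat\beta$. In each case $R=O_p(\kappa K/n)=o_p(n^{-1/2})$. Subtracting the two expansions gives
\begin{equation}
\sn(\tilde\beta_A-\hat\beta_A)=-H_{AA}^{-1}W+o_p(1),\qquad W=g_A(\beta)/\sn. \label{lin}
\end{equation}

Fix $t\in\mathbb R^s$, let $u$ equal $t/\sn$ on $A$ and zero elsewhere, and put $Z_t=\KL(\beta,\beta+u)$. By (\ref{shift}) and the assumption on the prior,
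$$E[e^{t^TW-Z_t}\mid y]=1+o(1)$$
uniformly in $y$. By 3(a), $Z_t$ is bounded by a constant depending on $t$. The same identity at $2t$ therefore shows that $E[e^{2t^TW}\mid y]$ is bounded. Since $\kappa\|Xu\|_\infty\to0$, Condition 1 gives $Z_t=\{1+o(1)\}t^TH(\beta)_{AA}t/2$, which tends to $t^TGt/2$ in probability. The Cauchy-Schwarz inequality now yields
$$E[e^{t^TW}\mid y]\to e^{t^TGt/2}\quad\text{in probability.}$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $t$, and hence for all $t$ by convexity. The continuity theorem for moment generating functions shows that the posterior law of $W$ tends weakly to $N(0,G)$ in probability. The result follows from (\ref{lin}). \hfill$\Box$

\pf{Proof of Proposition 2} Let $\eta\to0$ be any positive sequence with $n\eta^2/p\to\infty$. Since $E\|g(\beta^0)\|^2\le Mnp$, w.h.p.\ $\|g(\beta^0)\|\le n\eta$. For a constant $c$ depending on the prior and $M$, the log prior ratio $\log\{\pi(\beta^0+u)/\pi(\beta^0)\}$ is at most $c\sqrt p\|u\|$ for all $u$, and at least $-c\sqrt p\|u\|$ for $\|u\|\le1$. Eventually $c\sqrt p\le n\eta$.

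Let $\psi(u)$ be the log ratio of the posterior densities at $\beta^0+u$ and $\beta^0$. Fix $B\ge1$ with $mB\ge M+6$. By (\ref{id}), (\ref{two}) and convexity of the divergence, w.h.p.
$$\psi(u)\ge-(M+2)n\eta^2\quad(\|u\|\le\eta),\qquad\psi(u)\le-(mB-2)n\eta\|u\|\quad(\|u\|\ge B\eta).$$
Using polar coordinates, the posterior probability that $\|\beta-\beta^0\|>B\eta$ is at most
$$e^{(M+2)n\eta^2}\int_B^\infty pt^{p-1}e^{-(mB-2)n\eta^2t}\,dt.$$
This tends to zero, because eventually $pt^{p-1}\le e^{pt}\le e^{n\eta^2t}$ for $t\ge1$. As $\eta$ was arbitrary, the result follows. \hfill$\Box$

\section*{References}

\bib Altschuler, J.M. and Chewi, S. (2024). Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

\bib Bach, F. (2010). Self-concordant analysis for logistic regression. {\it Electron. J. Statist.}, 4, 384--414.

\bib Bhattacharya, A., Chakraborty, A. and Mallick, B.K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. {\it Biometrika}, 103, 985--991.

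\bib Bondell, H.D. and Reich, B.J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. {\it J. Amer. Statist. Assoc.}, 107, 1610--1624.

\bib Carvalho, C.M., Polson, N.G. and Scott, J.G. (2010). The horseshoe estimator for sparse signals. {\it Biometrika}, 97, 465--480.

\bib Dupuis, J.A. and Robert, C.P. (2003). Variable selection in qualitative models via an entropic explanatory power. {\it J. Statist. Plan. Inf.}, 111, 77--94.

\bib Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. {\it Ann. Statist.}, 46, 814--841.

\bib Goutis, C. and Robert, C.P. (1998). Model choice in generalised linear models: a Bayesian approach via Kullback-Leibler projections. {\it Biometrika}, 85, 29--37.

\bib Hahn, P.R. and Carvalho, C.M. (2015). Decoupling shrinkage and selection in Bayesian linear models: a posterior summary perspective. {\it J. Amer. Statist. Assoc.}, 110, 435--448.

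\bib Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

\bib Li, H. and Lu, X. (2026). Bernstein-von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

\bib Nott, D.J. and Leng, C. (2009). Bayesian projection approaches to variable selection and exploring model uncertainty. arXiv:0901.4605.

\bib Pal, S. and Ghosal, S. (2024). Bayesian high-dimensional linear regression with sparse projection-posterior. arXiv:2410.16577.

\bib Pal, S. and Ghosal, S. (2025). Bayesian high-dimensional grouped-regression using sparse projection-posterior. {\it Statistica Sinica}, doi:10.5705/ss.202025.0071.

\bib Park, T. and Casella, G. (2008). The Bayesian lasso. {\it J. Amer. Statist. Assoc.}, 103, 681--686.

\bib Piironen, J., Paasiniemi, M. and Vehtari, A. (2020). Projective inference in high-dimensional problems: prediction and feature selection. {\it Electron. J. Statist.}, 14, 2155--2197.

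\bib Raskutti, G., Wainwright, M.J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.}, 11, 2241--2259.

\bib Wainwright, M.J. (2009a). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. {\it IEEE Trans. Inform. Theory}, 55, 5728--5741.

\bib Wainwright, M.J. (2009b). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory}, 55, 2183--2202.

\bib Zhang, T. (2013). Multi-stage convex relaxation for feature selection. {\it Bernoulli}, 19, 2277--2293.

\bib Zou, H. (2006). The adaptive lasso and its oracle properties. {\it J. Amer. Statist. Assoc.}, 101, 1418--1429.

\end{document}
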